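\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Exact Performance of Greedy Tagging\\ in Reversible Markov Chains with a Stationary Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The creator of an online item can steer traffic to it through the choice of its tags. Rosenfeld and Globerson modeled this as linking $k$ states of a Markov chain to a new state, so that a random walk is as likely as possible to reach it. They proved by submodularity that the greedy algorithm is a $(1-1/e)$-approximation.

The chains they build from tagging data are reversible, and we ask what this is worth to the greedy algorithm. We consider reversible chains in which the walk starts from the stationary distribution and exits with a fixed probability at each step, and in which a new link scales down the other transitions of its state proportionally.

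For these chains, $\ell$ greedy links collect at least a fraction $\sin^2(\min\{\sqrt{\ell/k},\pi/2\})$ of the traffic of the best $k$ links. The approximation ratio is therefore $\sin^2 1\approx0.708$, and $\lceil\pi^2k/4\rceil$ greedy links collect at least as much as \emph{any} $k$ links. The whole curve is tight as $k\to\infty$, even for bipartite tag--item systems. If either reversibility or the stationary start is dropped, the classical bound is tight again.
\end{abstract}

\section{Introduction}

Tags decide how browsing users find an item, and a creator who may attach only a few of them has reason to choose with care. Rosenfeld and Globerson \cite{RG} turned this choice into an optimization problem. A user walks at random between tags and items until she leaves the system. Each tag given to a new item diverts some of that tag's visitors to it, and the goal is to maximize the probability that the user arrives. The objective is monotone and submodular, so adding the most profitable tag $k$ times yields a fraction $1-1/e$ of the optimum.

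That argument applies to every Markov chain, but the chains in their experiments are special. A tag leads to an item in proportion to the item's popularity, and an item leads to each of its tags with equal probability. Such a walk is reversible, and it stays reversible when the new item is added.

This suggests asking how good greedy tagging really is on such systems. In particular, can a creator make up for being greedy by using a few more tags? Submodularity gives no such assurance. After $\ell$ steps it guarantees a fraction $1-e^{-\ell/k}$ of the traffic of the best $k$ tags, and this never reaches one.

We answer both questions exactly for users who start from the stationary distribution and leave at a fixed rate. The worst-case curve is
\[
\sin^2\sqrt{\ell/k}\qquad\text{for } \ell/k\le\pi^2/4\approx2.467,
\]
and it equals one from there on. Thus a single greedy list of tags serves all budgets at once: for every $k$, its first $\lceil\pi^2k/4\rceil$ entries are at least as good as the best $k$ tags. The algorithm is unchanged and needs only the values of the objective, so it can still be run by trial and error, as proposed in \cite{RG}, if those values are measured exactly.

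The usual analysis bounds the optimum by the gains available at a single step. Ours uses the fact that a tag of the optimal set was passed over at \emph{every} earlier step, and combines all of these comparisons in one quadratic bound.

The stationary start is a real restriction. The experiments of \cite{RG} start uniformly on a set of candidate tags, which in general is not stationary, and we show that reversibility alone gives no improvement.

Sec.~\ref{sec:problem} states the problem and puts it in electrical form. Sec.~\ref{sec:limits} constructs the worst instances, and Sec.~\ref{sec:proof} proves the matching guarantee. Sec.~\ref{sec:opt} draws algorithmic consequences, including two outside tagging. Sec.~\ref{sec:tagging} returns to tag--item systems, and Sec.~\ref{sec:conc} concludes.

\section{Related Work}

The bound in \cite{RG} is an instance of the theorem of Nemhauser, Wolsey and Fisher \cite{NWF}. For the covering version, in which a target value is to be reached with few elements, the general guarantee is logarithmic \cite{Wolsey}. Better ratios hold when the curvature is bounded away from one \cite{CC,SVW}, but the curvature of our objectives can be arbitrarily close to one.

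Whether symmetry helps the greedy algorithm has been asked for influence maximization, and this is the closest precedent for our question. On undirected graphs, Khanna and Lucier \cite{KL} showed that it beats $1-1/e$ by a constant in the independent cascade model. Schoenebeck, Tao and Yu \cite{STY} showed that it does not in the linear threshold model.

Choosing absorbing states has also been studied for intercepting a Markovian evader \cite{GHP} and for defining group centralities \cite{MMG,XXZZ}. Xia et al.\ \cite{XXZZ} treat reversible walks with a stationary start, and derive from supermodularity a factor $1-\frac{k}{k-1}\frac1e$ for the reduction in hitting time. Yalamanchili and Bhaskara \cite{YB} obtain bicriteria guarantees for effective resistance objectives through column subset selection. These enlarge the budget and also lose a factor in the objective.

In its electrical form, our objective is a variance reduction, and the greedy algorithm is forward selection \cite{DK}. Submodularity is known here for Gaussian free fields \cite{MS,MGS} and for attractive Gaussian models \cite{KKMM}. We reprove it in Lemma~\ref{lem:basic} only for completeness. The dictionary between walks and networks is classical \cite{DS}. Our main inequality treats the last greedy gain as a price per element, a form borrowed from Lagrangian analyses of facility location \cite{JV}. To our knowledge, the curve $\sin^2\sqrt{\ell/k}$ and the constant $\pi^2/4$ are new in all of these settings.

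\section{Problem Formulation}\label{sec:problem}

Following \cite{RG}, consider a chain with transient states $[n]$ and two absorbing states, the new item $\sigma$ and the exit $\varnothing$. We choose a subset $S$ of a set $C\subseteq[n]$ of candidates. A state $i\in S$ moves according to $q_{ij}$. Any other state moves according to $\bar q_{ij}$, where $\bar q_{i\sigma}=0$. The walk starts from a distribution $\mu$ on $[n]$. Let $f(S)$ be the probability that it reaches $\sigma$, and let $\OPT_k$ be the maximum of $f$ over sets of at most $k$ candidates.

We call this an \emph{equilibrium instance} if:
\begin{enumerate}
\item[(A1)] $\bar q_{i\varnothing}=\epsilon$ for all $i\in[n]$, where $0<\epsilon<1$;
\item[(A2)] $\mu_i>0$ and $\mu_i\bar q_{ij}=\mu_j\bar q_{ji}$ for all $i,j\in[n]$;
\item[(A3)] each $i\in C$ has $q_{i\sigma}=p_i\in(0,1]$, and $q_{ij}=(1-p_i)\bar q_{ij}$ for $j\ne\sigma$.
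\end{enumerate}
Condition (A2) says that the walk, run without exits, is reversible and starts from a stationary distribution. The problem is still NP-hard under these conditions. Indeed, the reduction from vertex cover in \cite{RG} turns regular graphs into equilibrium instances, and vertex cover is hard on cubic graphs \cite{AK}.

The greedy algorithm starts with $S_0=\emptyset$ and forms $S_t=S_{t-1}\cup\{z_t\}$, where $z_t\in C\setminus S_{t-1}$ has the largest gain. Ties are broken arbitrarily, and $S_t=C$ for $t\ge|C|$.

\begin{theorem}\label{thm:main}
On every equilibrium instance, and for all $k,\ell\ge1$,
\[
f(S_\ell)\ \ge\ \sin^2\!\Big(\min\big\{\sqrt{\ell/k},\,\pi/2\big\}\Big)\,\OPT_k .
\]
\end{theorem}

We prove this in a slightly more general setting. A \emph{Stieltjes instance} consists of a symmetric positive definite matrix $L$ with nonpositive off-diagonal entries, a vector $g\ge0$, and a set $C$ of candidate indices. For a set $S$ of indices, let $G_S$ be obtained by deleting the rows and columns $S$ from $L$, inverting, and padding with zeros. Put
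\[
u_S=G_Sg,\qquad F(S)=g^\top(G_\emptyset-G_S)g,\qquad \Delta_S(z)=F(S\cup\{z\})-F(S).
\]
Every $G_S$ is entrywise nonnegative. To see this, write the submatrix as $c(I-B)$ with $c$ large, so that $B\ge0$ has spectral radius below one, and expand the inverse as a series. For $z\notin S$, the Schur complement formula gives
\begin{equation}\label{eq:update}
G_{S\cup\{z\}}=G_S-\frac{G_S(\cdot,z)\,G_S(z,\cdot)}{G_S(z,z)},
\qquad
\Delta_S(z)=\frac{u_S(z)^2}{G_S(z,z)} .
\end{equation}

\begin{lemma}\label{lem:basic}
The vector $u_S$ is nonnegative and entrywise non-increasing in $S$. The function $F$ is non-decreasing and submodular.
\end{lemma}

\begin{proof}
Everything except submodularity follows at once from \eqref{eq:update} and $G_S\ge0$. Multiply the first identity in \eqref{eq:update} by row $z$ of $L$ on the left and by $g$ on the right. This gives
\[
\frac{u_S(z)}{G_S(z,z)}=g_z+\sum_{j\ne z}|L_{zj}|\,u_{S\cup\{z\}}(j).
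\]
The gain $\Delta_S(z)$ is the product of this quantity and $u_S(z)$. Both are nonnegative and non-increasing in $S$.
\end{proof}

The main example is a \emph{network}. It has conductances $c_{ij}\ge0$ between its vertices, and a conductance $g_i\ge0$ from each vertex $i$ to an extra terminal, which every vertex can reach. Set $L_{ij}=-c_{ij}$ for $i\neq j$ and $L_{ii}=g_i+\sum_{j\ne i}c_{ij}$. Then $u_S$ is the potential when $S$ is held at $0$ and the terminal at $1$. In particular $u_\emptyset\equiv1$, and $F(S)=\sum_ig_i(1-u_S(i))$ is the effective conductance between $S$ and the terminal.

\begin{lemma}\label{lem:network}
The objective $f$ of an equilibrium instance is the objective $F$ of a network.
\end{lemma}

\begin{proof}
Take $c_{ij}=\mu_i\bar q_{ij}/\epsilon$, which is symmetric by (A2), and $g_i=\mu_i$. A candidate with $p_i=1$ represents itself. A candidate with $p_i<1$ is represented by a new vertex $i'$, joined only to $i$, with conductance $\mu_ip_i/(\epsilon(1-p_i))$. If $i'$ is not selected, this edge carries no current. Kirchhoff's law at $i$ therefore reads
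\[
u(i)=\epsilon+\sum_{j\in[n]}\bar q_{ij}u(j)\quad(i\notin S),\qquad
u(i)=(1-p_i)\Big(\epsilon+\sum_{j\in[n]}\bar q_{ij}u(j)\Big)\quad(i\in S).
\]
The second equation also holds when $p_i=1$. The unique solution of this system is the probability of reaching $\varnothing$ from $i$. Hence $F(S)=\sum_i\mu_i(1-u(i))=f(S)$.
\end{proof}

\section{Limits of the Greedy Algorithm}\label{sec:limits}

\subsection{A tight family}

We build a network with $k$ good vertices, called hubs, and $\ell$ decoys. Each decoy that is selected lowers the potential of the hubs just enough to keep another decoy ahead of them.

\begin{theorem}\label{thm:tight}
Let $0<T<\pi^2/4$ and $\delta>0$. For all large $k$ and $\ell=\lfloor Tk\rfloor$, there is a network, with all $g_i>0$ and all vertices candidates, on which every greedy run satisfies
\[
F(S_\ell)<\big(\sin^2\sqrt T+\delta\big)\max_{|O|\le k}F(O).
\]
The same holds for every set function sufficiently close to $F$.
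\end{theorem}

\begin{proof}
Fix $\theta\in(\sqrt T,\pi/2)$ with $\sin^2\theta<\sin^2\sqrt T+\delta$. For $x\in[0,\theta]$ define
\[
\rho=\frac{\cos\theta}{\cos(\theta-x)},\qquad
Z=\frac1{x+\tan(\theta-x)},\qquad
p=Z\tan(\theta-x),
\]
\[
d=\rho+p(1-\rho),\qquad \nu=pd,\qquad \beta=d\rho(1-p).
\]
These functions are continuous. They satisfy $\cos\theta\le\rho\le d\le1$ and $0\le p\le1$, and $\beta>0$ for $x>0$. Direct calculation, using $\rho'=-\rho\tan(\theta-x)$, gives
\begin{equation}\label{eq:profile}
\beta+\nu=d^2,\qquad \beta+\nu\rho=d\rho,\qquad
Z'=p^2=\frac{\nu^2}{\beta+\nu},\qquad \big((1-\rho)Z\big)'=\nu .
\end{equation}

Let $h=\theta/\ell$ and $x_j=jh$. Put $\beta_j=h\beta(x_j)$, $\nu_j=h\nu(x_j)$, $D_j=\beta_j+\nu_j$ and $\kappa=(\cos\theta)/\theta$. Each of the $k$ hubs has conductance $\kappa/k$ to the terminal. Decoy $j\in[\ell]$ has conductance $\beta_j$ to the terminal and $\nu_j/k$ to each hub. All error terms below are for $k\to\infty$, and are uniform over the decoys and over sets of decoys.

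Suppose that a set $A$ of decoys has been selected. By symmetry the hubs have a common potential $\rho_A>0$. A decoy $j\notin A$ has potential $(\beta_j+\nu_j\rho_A)/D_j$. Kirchhoff's law at the hubs gives
\[
(1-\rho_A)Z_A=\sum_{j\in A}\nu_j,
\qquad\text{where}\quad
Z_A=\kappa+\sum_{j=1}^\ell\nu_j-\sum_{j\notin A}\frac{\nu_j^2}{D_j}\ \ge\ \kappa .
\]
By \eqref{eq:profile}, $\kappa+\int_0^\theta\nu=1/\theta=Z(\theta)$. Comparing the sums with integrals, we obtain for $0\le j\le\ell$
\begin{equation}\label{eq:riemann}
Z_{[j]}=Z(x_j)+o(1),\qquad \rho_{[j]}=\rho(x_j)+o(1).
\end{equation}

We next compare gains. For a hub $o$ we have $1/G_A(o,o)\le L_{oo}=(1+o(1))/(\theta k)$, so
\begin{equation}\label{eq:hub}
\Delta_A(o)/\rho_A^2\le(1+o(1))/(\theta k).
\end{equation}
For a decoy $j\notin A$, merge the hubs and eliminate the other unselected decoys. This leaves the matrix
$\left(\begin{smallmatrix}D_j&-\nu_j\\-\nu_j&Z_{A\cup\{j\}}\end{smallmatrix}\right)$.
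Thus $1/G_A(j,j)=D_j-\nu_j^2/Z_{A\cup\{j\}}=D_j(1-O(h))$, because $\nu_j^2/D_j\le h$. It follows that
\begin{equation}\label{eq:decoy}
\Delta_A(j)=(1-O(h))\,(\beta_j+\nu_j\rho_A)^2/D_j .
\end{equation}

Let $A\ne[\ell]$, and let $j$ be the first decoy missing from $A$. By Lemma~\ref{lem:basic} and \eqref{eq:riemann}, $\rho_A\le\rho_{[j-1]}=\rho(x_j)+o(1)$. Then \eqref{eq:decoy} and \eqref{eq:profile} give
\[
\frac{\Delta_A(j)}{\rho_A^2}\ \ge\ (1-o(1))\,h\,\frac{\big(\beta(x_j)/\rho(x_j)+\nu(x_j)\big)^2}{d(x_j)^2}
=(1-o(1))\,h\ \ge\ (1-o(1))\frac{\theta}{Tk}.
\]
Since $\theta^2>T$, this strictly exceeds \eqref{eq:hub} for large $k$. So the greedy algorithm selects no hub while a decoy remains, and $S_\ell=[\ell]$.

Finally, \eqref{eq:profile}, \eqref{eq:riemann} and \eqref{eq:decoy} show that
\[
F([\ell])=\sum_{j=1}^\ell\Delta_{[j-1]}(j)\ \longrightarrow\ \int_0^\theta\rho^2\,dx=\sin\theta\cos\theta .
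\]
The set of hubs has value $\kappa+\sum_j\nu_j\beta_j/D_j=Z_\emptyset\to\cot\theta$. The ratio of the two values tends to $\sin^2\theta$. For each large $k$ the conclusion rests on finitely many strict inequalities between linear combinations of values of $F$, so it survives small perturbations.
\end{proof}

\subsection{Both parts of the equilibrium condition are needed}

\begin{proposition}\label{prop:needed}
Let $k\ge2$, $\ell\ge1$ and $\delta>0$. There are instances satisfying (A1) and (A3) on which every greedy run has $f(S_\ell)\le(1-(1-1/k)^\ell+\delta)\OPT_k$, of each of the following kinds:
(a) the chain is reversible, but the start is not stationary;
(b) the start is stationary, but the chain is not reversible.
\end{proposition}

\begin{proof}
We begin with the standard bad example for coverage. There are $k$ hubs and $\ell$ decoys, all candidates with $p_i=1$. Fix $\gamma$ slightly above $1/k$. The walk starts at a uniform hub. It moves to decoy $j$ with probability $\alpha_j=\gamma(1-\gamma)^{j-1}$, and otherwise exits. From a decoy it exits. Call this objective $f_0$.

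After the first $j-1$ decoys are selected, decoy $j$ gains $\alpha_j$, later decoys gain less, and a hub gains $(1-\gamma)^{j-1}/k<\alpha_j$. So the greedy value is $1-(1-\gamma)^\ell$, while the hubs have value $1$. All comparisons are strict, so it suffices to approximate $f_0$ up to scale.

For (a), let $\epsilon=(1-\gamma)^\ell$, the exit probability of a hub. Let each decoy exit with probability $\epsilon$, move to a uniform hub with probability $\eta$, and otherwise stay. Detailed balance holds with weight $1/k$ on each hub and $\alpha_j/\eta$ on decoy $j$. As $\eta\to0$, we have $f\to f_0$.

For (b), return to the original chain and redirect all its exits to a new state $z\notin C$. From $z$, move to a uniform hub with probability $\epsilon^2$, and otherwise stay. Let $P$ be this stochastic matrix, let $\mu$ be its stationary distribution, and put $\bar q_{ij}=(1-\epsilon)P_{ij}$. Then $\mu_z=1-O(\epsilon^2)$. A walk started at $z$ makes an excursion with probability $\epsilon+O(\epsilon^2)$, and two excursions with probability $O(\epsilon^2)$. Hence $f/\epsilon\to f_0$ as $\epsilon\to0$.
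\end{proof}

\section{Proof of the Approximation Guarantee}\label{sec:proof}

Fix $\theta\in(0,\pi/2]$. We first follow a single candidate $o$ through the greedy run. Its state is the pair $u=u_S(o)$, $v=\sqrt{G_S(o,o)}$, and its gain is $(u/v)^2$. We then sum over the candidates of an optimal set.

\subsection{A single candidate}

For $u\ge v>0$ define
\begin{equation}\label{eq:phi}
\Phi(u,v)=\max_{0\le s\le\pi/2}\big\{u\sin s+v(\theta-s)\big\}
=\sqrt{u^2-v^2}+v\Big(\theta-\arccos\frac vu\Big).
\end{equation}
The first expression shows that $\Phi(u,v)\ge u\sin\theta$, and that $\Phi$ is non-decreasing and $1$-Lipschitz in $u$. The second shows that $\Phi(v,v)=\theta v$. The following lemma bounds the fall of $\Phi$ in one greedy step.

\begin{lemma}\label{lem:step}
Let $u'\ge v'>0$, $a\ge0$ and $r\ge1$. Put $u=u'+ra$ and $v=\sqrt{v'^2+a^2}$. If $u\le rv$, then
\[
\Phi(u,v)\le\Phi(u',v')+a\sqrt{r^2-1}.
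\]
\end{lemma}

\begin{proof}
Note that $u\ge v'+a\ge v$, so the left side is defined. Fix $u',v',a$. The hypothesis $u\le rv$ means that $r\ge r_0:=u'/(v-a)$, and $r_0\ge1$ because $0<v-a\le v'$. The function $r\mapsto\Phi(u'+ra,v)-a\sqrt{r^2-1}$ is non-increasing, since $\Phi$ is $1$-Lipschitz in $u$ and $\sqrt{r^2-1}$ has slope at least $1$. We may therefore assume that $r=r_0$, that is, $u=rv$.

Define $0<x\le y\le\pi/2$ by $v-a=u'\sin x$ and $v'=u'\sin y$. Then $r=1/\sin x$. From $(v-a)(v+a)=v'^2$ we get
\[
v=\frac{u'}2\Big(\sin x+\frac{\sin^2y}{\sin x}\Big).
\]
By \eqref{eq:phi}, $\Phi(u,v)=v\cot x+v(\theta-\pi/2+x)$ and $\Phi(u',v')=u'\cos y+v'(\theta-\pi/2+y)$. Hence
\begin{align*}
\Phi(u,v)-a\cot x-\Phi(u',v')
&=u'\cos x+vx-u'\cos y-v'y-(\pi/2-\theta)(v-v')\\
&\le u'\Big[\cos x+\frac x2\Big(\sin x+\frac{\sin^2y}{\sin x}\Big)-\cos y-y\sin y\Big].
\end{align*}
The bracket vanishes at $y=x$. Its derivative in $y$ is $\sin y\cos y\,(x/\sin x-y/\sin y)$, which is nonpositive for $x\le y\le\pi/2$. Since $\cot x=\sqrt{r^2-1}$, the claim follows.
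\end{proof}

\begin{lemma}\label{lem:one}
Let $u_t,v_t\ge0$ for $0\le t\le\ell$, and let $a_t\ge0$ and $r_t\ge1$ for $1\le t\le\ell$. Suppose that
\[
u_{t-1}=u_t+r_ta_t,\qquad v_{t-1}^2=v_t^2+a_t^2,\qquad u_{t-1}\le r_tv_{t-1}\qquad(1\le t\le\ell),
\]
and that $u_\ell\le v_\ell$. Put $\lambda_t=\sqrt{r_t^2-1}$. Then there are $c_t\ge\lambda_t$ and $\zeta\ge0$ such that
\begin{equation}\label{eq:one}
\sum_{t=1}^\ell(c_t^2-\lambda_t^2)+\zeta^2\le\theta^2
\qquad\text{and}\qquad
\sum_{t=1}^\ell c_ta_t+\zeta v_\ell\ge u_0\sin\theta .
\end{equation}
\end{lemma}

\begin{proof}
Call the two left sides in \eqref{eq:one} the \emph{cost} and the \emph{value}. Let $\tau$ be the first index with $u_\tau\le v_\tau$. We choose the coefficients separately after, before and at step $\tau$.

\emph{After step $\tau$.} Given $\eta\ge0$, set $c_t=\max\{\lambda_t,\eta a_t/v_\tau\}$ for $t>\tau$, and $\zeta=\eta v_\ell/v_\tau$. If $v_\tau=0$, set $c_t=\lambda_t$ and $\zeta=0$ instead. Since $v_\tau^2=v_\ell^2+\sum_{t>\tau}a_t^2$, these terms have cost at most $\eta^2$ and value at least $\eta v_\tau$. If $\tau=0$, take $\eta=\theta$, and we are done because $\theta v_0\ge u_0\sin\theta$. Assume from now on that $\tau\ge1$.

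\emph{Before step $\tau$.} For $0\le t<\tau$ we have $v_t<u_t\le r_{t+1}v_t$, and so $v_t>0$. Set $c_t=\lambda_t$ for $1\le t<\tau$, at no cost. Lemma~\ref{lem:step} applies to each of these steps, and gives
\[
\sum_{t<\tau}\lambda_ta_t+\Phi(u_{\tau-1},v_{\tau-1})\ \ge\ \Phi(u_0,v_0)\ \ge\ u_0\sin\theta .
\]

\emph{At step $\tau$.} Write $u,v$ for $u_{\tau-1},v_{\tau-1}$, and write $v',a,r,\lambda$ for $v_\tau,a_\tau,r_\tau,\lambda_\tau$. Let $R=\sqrt{\lambda^2+\theta^2}$. It remains to find $c\ge\lambda$ and $\eta\ge0$ with
\[
c^2+\eta^2=R^2\qquad\text{and}\qquad ca+\eta v'\ge\Phi(u,v),
\]
since we can then set $c_\tau=c$. There are two cases.

If $\theta a\ge\lambda v'$, take $(c,\eta)=(Ra/v,\,Rv'/v)$. The case assumption is equivalent to $c\ge\lambda$, and $ca+\eta v'=Rv$. Write $r=1/\sin x$ with $0<x\le\pi/2$, so that $\lambda=\cot x$. Then
\[
\Phi(u,v)\le\Phi(rv,v)=v(\cot x+x+\theta-\pi/2).
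\]
So we need $\cot x+x-\pi/2\le\sqrt{\cot^2x+\theta^2}-\theta$. The right side is non-increasing in $\theta$, so it suffices to take $\theta=\pi/2$. The inequality then becomes
\[
2x\cot x+x^2\le\pi^2/4 .
\]
This is an equality at $x=\pi/2$, and the left side has derivative $2\cot x\,(1-x\cot x)\ge0$.

If $\theta a<\lambda v'$, take $(c,\eta)=(\lambda,\theta)$. For $0\le b\le a$, let $w(b)=\sqrt{v^2-b^2}\ge v'>0$. The function $u-rb-w(b)$ is positive at $b=0$, and equals $u_\tau-v_\tau\le0$ at $b=a$. It therefore vanishes at some $b_0\in(0,a]$. Lemma~\ref{lem:step}, applied with $(w(b_0),w(b_0),b_0)$ in place of $(u',v',a)$, gives
\[
\Phi(u,v)\le\theta w(b_0)+\lambda b_0 .
\]
On $[0,a]$, the function $\theta w(b)+\lambda b$ has derivative $\lambda-\theta b/w(b)\ge\lambda-\theta a/v'>0$. Hence $\Phi(u,v)\le\theta v'+\lambda a$, as required.
\end{proof}

\subsection{Summing over the optimal set}

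\begin{theorem}\label{thm:price}
Run the greedy algorithm for $\ell$ steps on a Stieltjes instance, where $1\le\ell\le|C|$, and let $m_t$ be the gain in step $t$. For every $O\subseteq C$ and every $\theta\in(0,\pi/2]$,
\[
\sin^2\theta\cdot F(O)\ \le\ F(S_\ell)-\big(\ell-\theta^2|O|\big)\,m_\ell .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}, $m_1\ge\dots\ge m_\ell$, and every gain after step $\ell$ is at most $m_\ell$. If $m_\ell=0$, then $F(S_\ell)\ge F(O)$ and we are done. Otherwise rescale $g$ so that $m_\ell=1$. This does not affect the run, and it scales both sides equally. We may also assume that $O$ is nonempty.

Write $G_t$ for $G_{S_t}$, and put
\[
r_t=\sqrt{m_t},\qquad \lambda_t=\sqrt{m_t-1},\qquad
\psi_t=\frac{G_{t-1}(\cdot,z_t)}{\sqrt{G_{t-1}(z_t,z_t)}}\ \ge0 .
\]
By \eqref{eq:update}, $\psi_t^\top g=r_t$, $G_{t-1}=G_t+\psi_t\psi_t^\top$ and $u_{S_{t-1}}=u_{S_t}+r_t\psi_t$. For $o\in O$, consider the numbers
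\[
u_t=u_{S_t}(o),\qquad v_t=\sqrt{G_t(o,o)},\qquad a_t=\psi_t(o).
\]
They satisfy the hypotheses of Lemma~\ref{lem:one}. Indeed, $u_{t-1}\le r_tv_{t-1}$ is the greedy rule at step $t$, and $u_\ell\le v_\ell$ says that the remaining gain of $o$ is at most $1$. Once $o$ has been selected, both sides of these inequalities are zero.

Let $c_{t,o}$ and $\zeta_o$ be given by the lemma, and let $c_t=\max_{o\in O}c_{t,o}$. Since every $c_{t,o}$ is at least $\lambda_t$, we have $c_t^2\le\lambda_t^2+\sum_o(c_{t,o}^2-\lambda_t^2)$. Therefore
\begin{equation}\label{eq:cost}
\sum_tc_t^2+\sum_o\zeta_o^2\ \le\ \sum_t\lambda_t^2+\theta^2|O|\ =\ F(S_\ell)-\ell+\theta^2|O| .
\end{equation}

Now let $e=g-Lu_O$. This vector vanishes outside $O$. It is nonnegative on $O$, because $u_O$ is nonnegative and vanishes there. We have $G_0e=u_\emptyset-u_O$ and $e^\top u_O=0$, so
\[
e^\top G_0e=e^\top u_\emptyset=g^\top G_0e=F(O).
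\]
As $G_0=\sum_t\psi_t\psi_t^\top+G_\ell$, and $G_\ell$ and $e$ are entrywise nonnegative,
\begin{equation}\label{eq:energy}
\sum_t(e^\top\psi_t)^2+\sum_{o}e_o^2\,G_\ell(o,o)\ \le\ F(O).
\end{equation}

Multiply the second inequality of \eqref{eq:one} by $e_o$, sum over $o\in O$, and use $c_{t,o}\le c_t$. Together with the Cauchy--Schwarz inequality, \eqref{eq:cost} and \eqref{eq:energy}, this yields
\begin{align*}
\sin\theta\cdot F(O)=\sin\theta\sum_oe_ou_\emptyset(o)
&\le\sum_tc_t\,e^\top\psi_t+\sum_o\zeta_o\,e_o\sqrt{G_\ell(o,o)}\\
&\le\sqrt{F(S_\ell)-\ell+\theta^2|O|}\ \sqrt{F(O)} .
\end{align*}
If $F(O)>0$, divide by $\sqrt{F(O)}$ and square. If $F(O)=0$, the claim follows from \eqref{eq:cost}.
\end{proof}

\begin{corollary}\label{cor:curve}
On every Stieltjes instance, $F(S_\ell)\ge\sin^2(\min\{\sqrt{\ell/k},\pi/2\})\,F(O)$ for all $k,\ell\ge1$ and all $O\subseteq C$ with $|O|\le k$.
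\end{corollary}

\begin{proof}
If $\ell>|C|$, use monotonicity. Otherwise take $\theta=\min\{\sqrt{\ell/k},\pi/2\}$ in Theorem~\ref{thm:price}, so that $\ell-\theta^2|O|\ge0$.
\end{proof}

Corollary~\ref{cor:curve} and Lemma~\ref{lem:network} prove Theorem~\ref{thm:main}.

\section{Optimization}\label{sec:opt}

The guarantee requires no extra computation. By \eqref{eq:update}, the first $\ell$ greedy steps take one matrix inversion and $\ell$ rank-one updates, or $O(n^3+\ell n^2)$ arithmetic operations. We record what they achieve under a budget and under a traffic target.

\begin{corollary}\label{cor:cover}
On an equilibrium instance, $f(S_k)\ge\sin^2(1)\,\OPT_k$. If some $k$ candidates reach a given traffic target, the greedy algorithm reaches it within $\lceil\pi^2k/4\rceil$ steps.
\end{corollary}

The first bound exceeds the classical $1-(1-1/k)^k$ for every $k\ge3$. The second replaces the logarithmic factor of submodular cover by a constant. Two other selection problems are also Stieltjes instances, and they inherit the same constants.

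\begin{corollary}
Let $P$ be a finite irreducible reversible chain with stationary distribution $\mu$, and let $H(S)$ be the expected time to hit $S$ from $\mu$. Start from any one state, and add $\lceil\pi^2k/4\rceil$ states greedily so as to decrease $H$. The resulting set $S$ satisfies $H(S)\le H(O)$ for every nonempty $O$ with $|O|\le k$.
\end{corollary}

\begin{proof}
Let $z_0$ be the first state. Take $L=\mathrm{diag}(\mu)(I-P)$ and $g=\mu$, with the index $z_0$ deleted. Then $u_A(i)$ is the expected time to hit $A\cup\{z_0\}$ from $i$, so $F(A)=H(\{z_0\})-H(A\cup\{z_0\})$. Apply Corollary~\ref{cor:curve} to $O\setminus\{z_0\}$, and use $H(O\cup\{z_0\})\le H(O)$.
\end{proof}

\begin{corollary}
Let $(X_0,\dots,X_n)$ be Gaussian, with a positive definite precision matrix $\Theta$ whose off-diagonal entries are nonpositive. Run forward selection for predicting $X_0$, using the exact covariances. After $k$ steps it explains at least a fraction $\sin^21$ of the variance explained by the best $k$ predictors. If $X_0$ has $d$ neighbors in the graph of $\Theta$, all of them are selected within $\lceil\pi^2d/4\rceil$ steps.
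\end{corollary}

\begin{proof}
The precision matrix of $(X_1,\dots,X_n)$ has entries $L_{ij}=\Theta_{ij}-\Theta_{i0}\Theta_{0j}/\Theta_{00}$, which are nonpositive for $i\ne j$. The regression coefficients of $X_0$ are $g_i=-\Theta_{0i}/\Theta_{00}\ge0$. The matrix $G_S$ is the conditional covariance of the predictors given $X_S$, so $F(S)$ is the variance explained by $X_S$. Finally, $F(S)$ attains its maximum $g^\top G_\emptyset g$ exactly when $S$ contains the support of $g$. Both claims now follow from Corollary~\ref{cor:curve}.
\end{proof}

The corresponding bound on the number of steps in \cite{KKMM} has a factor logarithmic in the inverse strength of the weakest edge. That work also controls sampling error, which we do not.

\section{Optimal Tagging}\label{sec:tagging}

We now return to the tag--item systems in the experiments of \cite{RG}. Item $\omega$ has weight $w_\omega>0$ and $d_\omega$ tags. Let $W_i>0$ be the total weight of the items that carry tag $i$. A user at tag $i$ moves to one of these items, choosing $\omega$ with probability $w_\omega/W_i$. At an item she exits with probability $\epsilon$, and otherwise moves to one of its tags, chosen uniformly. The new item has weight $w$, and competes under the same rule at each tag it is given. We assume that the user starts at tag $i$ with probability proportional to $W_i$.

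\begin{theorem}
Every such system is an equilibrium instance, so Theorem~\ref{thm:main} applies to it. Conversely, let $0<T<\pi^2/4$ and $\delta>0$. For all large $k$ there is such a system, with every tag a candidate, in which every greedy run has $f(S_{\lfloor Tk\rfloor})<(\sin^2\sqrt T+\delta)\,\OPT_k$.
\end{theorem}

\begin{proof}
Observe the walk only at tags. It exits with probability $\epsilon$ per step, and
\[
W_i\,\bar q_{ij}=(1-\epsilon)\sum_{\omega\text{ tagged }i\text{ and }j}\frac{w_\omega}{d_\omega}
\]
is symmetric in $i$ and $j$. This gives (A1) and (A2). Condition (A3) holds with $p_i=w/(W_i+w)$.

For the converse, take the network of Theorem~\ref{thm:tight} and make each vertex a tag. For each edge $ij$, create an item with tags $i$ and $j$ and weight $2c_{ij}/(1-\epsilon)$. For each vertex $i$, create an item with the single tag $i$ and weight
\[
\frac{g_i}{\epsilon}-\sum_{j\neq i}\frac{2c_{ij}}{1-\epsilon}.
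\]
These weights are positive for small $\epsilon$, because all $g_i>0$. Then $\epsilon W_i=g_i$, and $W_i\bar q_{ij}=c_{ij}$ for $i\neq j$. As $w\to\infty$, all $p_i$ tend to $1$, so $f\to F/\sum_ig_i$ by the proof of Lemma~\ref{lem:network}. For large finite $w$, the last assertion of Theorem~\ref{thm:tight} applies.
\end{proof}

Taking $T=1$, and then $T$ close to $\pi^2/4$, shows that neither constant in Corollary~\ref{cor:cover} can be improved.

\section{Conclusions}\label{sec:conc}

We determined the worst-case performance of greedy tagging, for large budgets, on reversible chains with a stationary start, a fixed exit probability and proportional links. The curve $1-e^{-\ell/k}$ is replaced by $\sin^2\sqrt{\ell/k}$, which reaches the optimum at $\ell=\pi^2k/4$.

Our tight examples concern the greedy rule only, and say nothing about other algorithms. They also use a small exit probability and a heavy new item. It would be interesting to find the exact curve when $\epsilon$ is fixed, for instance at the value $0.1$ used in \cite{RG}. Finally, a creator who proceeds by trial and error sees only noisy traffic counts, and we have not determined how much noise the constant $\pi^2/4$ can tolerate.

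\end{document}
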